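# The trade-off between time and effort in computing the power of Monte Carlo tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power of a Monte Carlo test can be enclosed in a confidence interval of length $\Delta$, valid for every distribution of the $p$-value, by resampling many simulated datasets in parallel. This article determines how long this must take, where time is the largest number of resamples drawn from one dataset. Suppose that $N$ datasets and a total of $B$ resamples are available. We assume that $N\Delta^2$ has a limit, possibly infinite, above an explicit threshold, that $B\Delta^2$ grows faster than every power of $\log(1/\Delta)$, and that the $p$-value has a positive continuous density near the level of the test. We find the shortest deadline that can be met with probability tending to one as $\Delta\to0$, including its leading constant. With $k=\min(N\Delta,B\Delta^2)$, it is of order $\Delta^{-2}/\log k$ as long as $\log k=o(1/\Delta)$. If the $p$-value distribution dominates a multiple of a Beta distribution, the result extends to all larger $k$, and the time reaches a floor of order $1/\Delta$. The lower bound holds for all adaptive procedures. It is attained by an algorithm that does not know the distribution. With the same $N$, this algorithm is faster than that of Gandy and Rubin-Delanchy by a factor at least of order $\log^2(1/\Delta)$.

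## 1. Introduction

Suppose that $p_1,p_2,\ldots$ are drawn independently from an unknown distribution $F$ on $[0,1]$ and are hidden from us. For each $i$ we can observe a *stream* $X^i_1,X^i_2,\ldots$ of conditionally independent Bernoulli$(p_i)$ variables. Given $\alpha\in(0,1)$, the task is to report an interval of length at most $\Delta$ that misses $\beta=F(\alpha)$ with probability at most $\gamma$, whatever $F$ is.

In the main application, a stream is a simulated dataset, $p_i$ is its ideal bootstrap or permutation $p$-value, and each draw is one resample. Then $\beta$ is the power of the test at level $\alpha$.

Gandy and Rubin-Delanchy [7] solved this problem by running $N$ streams in parallel. The sequential test of [6] decides on which side of $\alpha$ each $p_i$ lies, and the algorithm stops once few enough streams are unresolved. They proved that the expected time is finite when $F$ is Hölder continuous near $\alpha$. They also showed that testing the unresolved streams jointly allows earlier stopping, and suggested that a more powerful joint test might exist.

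We determine how early *any* procedure can stop. Three resources are involved: the number $N$ of streams, a budget $B$ for the *effort* (the total number of draws), and the *time* (the largest number of draws from one stream). Suppose that $F$ has a positive continuous density $f$ near $\alpha$, and put $k=\min(N\Delta,B\Delta^2)$. In the simplest case, $N\Delta^2\to\infty$, $k$ outgrows every power of $\log(1/\Delta)$, and $\log k=o(1/\Delta)$. The shortest deadline that can be met with probability tending to one is then asymptotic to

$$
\frac{4\pi^2\alpha(1-\alpha)f(\alpha)^2}{\Delta^2\,\log k}. \tag{1.1}
$$

Thus halving the time requires squaring $k$. The general result also covers $N$ of order $\Delta^{-2}$, as used in [7], and, under a further condition on $F$, exponentially large $k$. By comparison, the algorithm of [7] takes time at least of order $\Delta^{-2}\log(1/\Delta)$, with or without its joint test.

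Much earlier work gives every stream the same length $t$. For power calculations this design is studied in [2, 14]. For estimating $F$ in Wasserstein distance, the minimax rate is $1/t$ when $t=O(\log N)$, and $(t\log N)^{-1/2}$ for larger $t$ up to nearly $N^{2/9}$ [16, 19]. Rates for smooth densities are given in [12]. Conservative confidence bounds for a mixing distribution are constructed in [1, 3]. Closest to our problem is the recent preprint [21], which studies minimax rates and confidence intervals for threshold functionals such as $\beta$ in this design. The order of (1.1) when effort is unconstrained is therefore to be expected.

A second line of work minimizes effort and ignores time. Adaptive multilevel simulation reaches root mean squared error $\Delta$ with effort $O(\Delta^{-2}\log^2(1/\Delta))$ when the density is bounded [8]. The optimal effort is known up to constants when $F$ has a known gap around the threshold [11]. Related functionals are treated in [20].

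To our knowledge, the leading constant, the exact passage to the floor of order $1/\Delta$, and the trade-off between time and adaptively allocated effort are new. Our lower bound also holds at each individual $F$ satisfying the assumptions, not only in the worst case.

Section 2 states the results and Section 3 describes the algorithm. Section 4 discusses limitations. All proofs are in the Appendix.

## 2. The minimal time

### 2.1. Description

Fix $\alpha\in(0,1)$ and $\gamma\in(0,1/2)$. We identify $F$ with the corresponding measure. For a generic stream, $S_n$ is the sum of the first $n$ draws and $\mathrm P_x$ denotes probability given $p=x$.

A *procedure* has access to $N$ streams. At each step it uses its past observations, and possibly independent randomization, either to request the next draw of some stream or to stop and report an interval $I$ of length at most $\Delta$. We write $e$ for its effort and $T$ for its time. It is *valid* if

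$$
\mathrm P_F(\text{the procedure stops and } F(\alpha)\notin I)\le\gamma\qquad\text{for every }F.
$$

We let $\Delta\to0$, with $N$ and $B$ depending on $\Delta$, and write

$$
\ell=\log(1/\Delta),\qquad \sigma=\sqrt{\alpha(1-\alpha)},\qquad k=\min(N\Delta,B\Delta^2).
$$

With $\Phi$ the standard normal CDF, our conditions are as follows.

- **(C1)** $N\Delta^2\to\nu\in(z^2,\infty]$, where $z=\Phi^{-1}(1-\gamma/2)$, and $\log(B\Delta^2)/\log\ell\to\infty$.
- **(C2)** In a neighborhood of $\alpha$, $F$ has a density $f$ that is continuous at $\alpha$, with $f(\alpha)>0$.
- **(C3)** Either $\Delta\log k\to0$, or $F\ge c\,\mathrm{Beta}(a,a)$ as measures for some $c>0$ and integer $a\ge1$.

The first part of (C1) asks for slightly more streams than the usual binomial interval would need, in the worst case, if the $p_i$ were visible. Condition (C3) is used only for the lower bound. The Beta distributions simulated in [7] satisfy (C2) and (C3).

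Part of the length $\Delta$ is taken up by the sampling error of the $p_i$. To account for this, let

$$
\Gamma(b,s)=\Phi\Big(-\frac{1/2-b}{s}\Big)+\Phi\Big(-\frac{1/2+b}{s}\Big).
$$

This is the probability that a normal variable with mean $b$ and standard deviation $s$ falls outside $[-1/2,1/2]$. It increases in $b\ge0$, and also in $s$ when $0\le b<1/2$. Put $s_0=\sqrt{\beta(1-\beta)/\nu}$. If $\nu<\infty$, let $r\in(0,1)$ solve $\Gamma(r/2,s_0)=\gamma$. A solution exists because $\nu>z^2$. If $\nu=\infty$, let $r=1$. This way of combining bias and standard error is familiar from [5, 9].

Finally, let

$$
h(x)=(1+x)\log(1+x)+(1-x)\log(1-x)=\sum_{j\ge1}\frac{x^{2j}}{j(2j-1)},\qquad 0\le x\le1,
$$

and $h(x)=\infty$ for $x>1$. The ratio $h(x)/x^2$ increases from $1$ to $\log4$ on $(0,1]$. Define

$$
D=\frac{2\pi\sigma f(\alpha)}{r\Delta},\qquad T^*=\inf\{t\ge D:\ t\,h(D/t)\le\log k\}. \tag{2.1}
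$$

Then

$$
\max\Big(D,\frac{D^2}{\log k}\Big)\le T^*\le\max\Big(D,\frac{D^2\log4}{\log k}\Big). \tag{2.2}
$$

### 2.2. Lower and upper bounds

**Theorem 2.1.** *Suppose that (C1)–(C3) hold and let $\eta\in(0,1)$. Every family of valid procedures satisfies*

$$
\limsup_{\Delta\to0}\mathrm P_F\big(T\le(1-\eta)T^*,\ e\le B\big)<1.
$$

*If $T^*$ is computed with $r=1$, as it is when $\nu=\infty$, the upper limit is at most $2\gamma$.*

The proof needs validity only for distributions with a smooth density.

**Theorem 2.2.** *Suppose that (C1) holds. Algorithm 1 of Section 3, which depends only on $\alpha,\gamma,\Delta,N$ and $B$, is valid for all sufficiently small $\Delta$. It stops almost surely whenever $F$ has no atom at $\alpha$. For every $F$ satisfying (C2) and every $\eta>0$,*

$$
\mathrm P_F\big(T\le(1+\eta)T^*,\ e\le B\big)\to1,\qquad \mathrm E_FT\le(1+o(1))T^*,\qquad \mathrm E_Fe=o(B).
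$$

The threshold on $\Delta$ for validity does not depend on $F$. Table 1 evaluates (2.1) in several regimes.

**Table 1.** *The minimal time for different resources.*

| Resources | $T^*$ |
|---|---|
| $N\sim\nu\Delta^{-2}$ with $z^2<\nu<\infty$, and $B\ge\Delta^{-3}$ | $\sim D^2/\ell$ |
| $N\ge B=\Delta^{-2-\kappa}$, $\kappa>0$ | $\sim D^2/(\kappa\ell)$ |
| $\log k=\Delta^{-b}$, $0<b<1$ | $\sim D^2\Delta^{b}$ |
| $\log k=D\,h(x)/x$, $0<x\le1$ | $D/x$ |
| $k\ge4^D$ | $D$ |

In particular, no polynomial budget reduces the time below order $\Delta^{-2}/\ell$.

The terms in (2.1) have a simple meaning. The number $D$ is the degree at which polynomials in $p$ bracket the indicator $\mathbb I[p\le\alpha]$ tightly enough. Estimating such polynomials from $t$ draws inflates the variance by about $\exp\{t\,h(D/t)\}$. The number $k$ is the inflation that the resources can absorb.

### 2.3. Comparison with resolving individual streams

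The joint test of [7, Section 4] has a tuning parameter, which we call $\eta_0$ and which is set to $0.05$ there. As in [7], we take the test to claim equally many positive and negative outcomes.

**Proposition 2.3.** *Suppose that (C1) and (C2) hold. Consider the basic algorithm of [7] with $N$ streams, no pilot, and any error bound and spending sequence. It may be combined with the joint test for a fixed $\eta_0\in(0,1/2)$. There is a $c>0$ such that, with probability tending to one,*

$$
T\ge c\,\ell/\Delta^2\qquad\text{and}\qquad e\ge c\,N\ell/\Delta .
$$

Taking $B=N/\Delta$ in Theorem 2.2 gives smaller effort and time $O(\Delta^{-2}/\ell)$. Joint information therefore saves a factor at least of order $\ell^2$ in time. By Theorem 2.1, the resulting deadline cannot be shortened by any constant factor under (C3).

## 3. An algorithm that attains the bound

### 3.1. Bracketing the indicator

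Write $x=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$, and $\alpha=\sin^2(\theta_0/2)$. Then $\cos j\theta$ is a polynomial of degree $j$ in $x$. Under (C2), the angle $\theta$ has a density near $\theta_0$ that is continuous at $\theta_0$, with value $\sigma f(\alpha)$.

Let $K_d(\theta)=\sum_{|j|\le d}\{1-|j|/(d+1)\}e^{ij\theta}\ge0$ be the Fejér kernel. For $0<u<1$ let $\psi(u)=\pi u(1-u)\cot(\pi u)+u$, which lies in $[0,1]$. Define

$$
V_d(x)=\frac{\theta_0}{\pi}+\frac2\pi\sum_{j=1}^d\psi\Big(\frac j{d+1}\Big)\frac{\sin j\theta_0}{j}\cos j\theta,\qquad
W_d(x)=\frac{K_d(\theta-\theta_0)+K_d(\theta+\theta_0)}{2(d+1)}.
$$

Both are polynomials of degree at most $d$ in $x$. Vaaler's form of the Beurling–Selberg inequality [17, Theorem 18], applied at the two ends of the arc $[-\theta_0,\theta_0]$, states that

$$
|\mathbb I[x\le\alpha]-V_d(x)|\le W_d(x),\qquad 0\le x\le1. \tag{3.1}
$$

The case $x=\alpha$ follows by continuity from the left.

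We need unbiased estimators of these polynomials. Vinayak et al. [19, Lemma 4.4] used a generating function to bound the estimator of $\cos j\theta$ by $(t+1)e^{j^2/t}$. Our constant requires a sharper exponent and a smaller prefactor.

**Lemma 3.1.** *For integers $t\ge1$ and $0\le j\le t$, there is a function $g_{j,t}$ on $\{0,\ldots,t\}$ with $\mathrm E_xg_{j,t}(S_t)=\cos j\theta$ for all $x$, and*

$$
\max_s|g_{j,t}(s)|\le C\big(1+j/\sqrt t\big)\exp\{t\,h(j/t)/2\},
$$

*where $C$ is an absolute constant.*

Put $L=\ell+\log k$. By (C1), $\log L=o(\log k)$. Let $d(t)$ be the largest integer $d\in[0,t]$ such that

$$
t\,h(d/t)\le\log k-20\log L. \tag{3.2}
$$

Replacing each $\cos j\theta$ by $g_{j,t}$ in the cosine expansions of $V_{d(t)}$ and $W_{d(t)}$ gives unbiased estimators, which we call $v_t$ and $w_t$.

### 3.2. Limiting the effort

A stream is *resolved* at

$$
\tau=\min\big\{n\ge1:\ |S_n-\alpha n|>\sqrt{n\log(n/\Delta)}\big\}.
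$$

Its provisional outcome after $n$ steps is $A_n=\mathbb I[S_{n\wedge\tau}\le\alpha(n\wedge\tau)]$.

Following every unresolved stream may exceed the budget. We therefore drop streams at random and reweight the others, as in randomized multilevel methods [15]; see also [8]. Let

$$
N_1=\min(N,\lfloor B\ell^{-10}\rfloor),\qquad R=\frac{B}{N_1\ell^3}\ge\ell^7,\qquad \omega_n=\min(1,R/\sqrt n).
$$

Give each stream an independent uniform variable $U$ on $(0,1)$. Put $H_n=\mathbb I[U\le\omega_n]/\omega_n$ and $\zeta=\max\{n:U\le\omega_n\}$.

For $1\le t\le\Delta^{-2}$, let $n_0=2^J$, $J\ge0$, be the smallest power of two that is at least $t/\ell$. With $S'=S_{n_0+t}-S_{n_0}$, define

$$
\begin{aligned}
Y_t&=A_1+\sum_{j=1}^JH_{2^j}(A_{2^j}-A_{2^{j-1}})+H_{n_0}\mathbb I[\tau>n_0]\{v_t(S')-A_{n_0}\},\\
Q_t&=H_{n_0}\mathbb I[\tau>n_0]\,w_t(S').
\end{aligned}\tag{3.3}
$$

The variable $Y_t$ estimates $\beta$, and $Q_t$ estimates a bound on its bias. Since $n_0+t\le(\ell+1)n_0$, all these variables are determined by $U$ and the first $(\ell+1)\min(\tau,\zeta,\Delta^{-2})$ draws.

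### 3.3. The stopping rule

**Algorithm 1.**

1. Split $N_1$ streams into $n_P=\lceil N_1/\ell\rceil$ pilot streams and $n_M=N_1-n_P$ main streams. Run them all in parallel. Suspend a stream after $\lceil(\ell+1)\min(\tau,\zeta,\Delta^{-2})\rceil$ draws.

2. For $t=1,\ldots,\lfloor\Delta^{-2}\rfloor$, do the following after round $n_0+t$. Let $\hat b_t$ be the absolute value of the pilot mean of $Q_t$, divided by $\Delta$. Let $\hat s_t$ and $\hat s'_t$ be the pilot sample standard deviations of $Y_t$ and $Q_t$, divided by $\Delta\sqrt{n_M}$. If
$$
\hat s'_t\le\ell^{-3}\qquad\text{and}\qquad\Gamma(\hat b_t+1/\ell,\ \hat s_t+1/\ell)\le\gamma-1/\ell, \tag{3.4}
$$
stop and report the interval of length $\Delta$ centered at the mean of $Y_t$ over the main streams.

3. If (3.4) never holds, resume the main streams. Find the first $n$ at which at most $n_M\Delta/\ell$ of them have $\tau>n$. Report the interval of length $\Delta$ centered at their mean of $A_n$.

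Step 3 is essentially the algorithm of [7]. Under (C2) it is reached with probability smaller than any power of $\Delta$.

## 4. Conclusions

Under (C1)–(C3), the time needed for a guaranteed interval is given by (2.1). Once $N\Delta^2\to\infty$, datasets and effort matter only through $\min(N\Delta,B\Delta^2)$.

The results are asymptotic. The logarithmic factors in Algorithm 1 were chosen to simplify the proofs, and we make no claim about its performance at moderate $\Delta$.

Our constant is exact for deadlines met with probability tending to one. For the smallest *expected* time among valid procedures with $\mathrm P_F(e\le B)\to1$, the theorems leave a gap when $\nu=\infty$: it lies between $(1-2\gamma-o(1))T^*$ and $(1+o(1))T^*$. We have not treated budgets within a power of $\ell$ of $\Delta^{-2}$, or densities that vanish or are unbounded at $\alpha$.

## Appendix A: The lower bound

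Throughout the appendices, $c$ and $C$ are positive constants that do not depend on $\Delta$ and may change from line to line. Statements involving $\Delta$ are for sufficiently small $\Delta$.

The first lemma uses the classical diagonalization of the beta-binomial kernel; see [4].

**Lemma A.1.** *Let $\rho$ be a signed measure on $[0,1]$, with total variation $\|\rho\|$, that integrates every polynomial of degree at most $d$ to zero, where $d\ge1$. Put*

$$
\delta_n(s)=\int\mathrm P_x(S_n=s)\,\rho(\mathrm dx),\qquad u_n(s)=4^{-n}\binom{2s}{s}\binom{2n-2s}{n-s}.
$$

*Then*

$$
\sum_{s=0}^n\frac{\delta_n(s)^2}{u_n(s)}\le2\|\rho\|^2(1+n/d)\exp\{-n\,h(d/n)\}.
$$

*Proof.* If $d\ge n$, then $\delta_n=0$, so let $d<n$. Under the prior $\mu=\mathrm{Beta}(1/2,1/2)$, the sum $S_n$ has mass function $u_n$. The orthonormal polynomials of $\mu$ are $\phi_0=1$ and $\phi_j=\sqrt2\cos j\theta$.

The operator $\phi\mapsto\mathrm E_x[\mathrm E_\mu(\phi(p)\mid S_n)]$ on $L^2(\mu)$ has the symmetric kernel

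$$
\sum_s\mathrm P_x(S_n=s)\,\mathrm P_{x'}(S_n=s)/u_n(s),
$$

and its range consists of polynomials of degree at most $n$. In rising factorials, $\mathrm E_\mu(p^j\mid S_n=s)=(s+1/2)_j/(n+1)_j$. Hence, for $j\le n$, the operator maps $x^j$ to $\lambda_jx^j$ plus terms of lower degree, where

$$
\lambda_j=\prod_{i=0}^{j-1}\frac{n-i}{n+i+1}.
$$

By symmetry the kernel equals $\sum_{j\le n}\lambda_j\phi_j(x)\phi_j(x')$. Integrating against $\rho$ in both variables gives

$$
\sum_s\frac{\delta_n(s)^2}{u_n(s)}=\sum_{j=d+1}^n\lambda_j\Big(\int\phi_j\,\mathrm d\rho\Big)^2\le2\|\rho\|^2\sum_{j=d+1}^n\lambda_j .
$$

For $j>d$ we have $\lambda_{j+1}/\lambda_j\le n/(n+d)$, so the last sum is at most $(1+n/d)\lambda_{d+1}$. Finally,

$$
-\log\lambda_{d+1}\ge\sum_{i=1}^d\log\frac{n+i}{n-i}\ge\int_0^d\log\frac{n+y}{n-y}\,\mathrm dy=n\,h(d/n).\qquad\square
$$

For the rest of this appendix, assume (C1)–(C3), fix $\eta\in(0,1)$, and put

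$$
t=\lfloor(1-\eta)T^*\rfloor,\qquad d=\lceil(1-\eta/4)D\rceil .
$$

By (2.2), $c/\Delta\le t\le\Delta^{-2}$. Moreover,

$$
t\,h(d/t)\ge(1+\eta/2)\log k. \tag{A.1}
$$

Indeed, if $T^*=D$, then $d>t$ and the left side is infinite. Otherwise $T^*h(D/T^*)=\log k$ and $d/t\ge D/T^*$. Since $h(x)/x^2$ increases, the left side is at least $(d/D)^2(T^*/t)\log k$, and $(1-\eta/4)^2/(1-\eta)\ge1+\eta/2$.

It suffices to argue along subsequences, so we may assume one of two cases.

- **Case I:** $\Delta\log k\to0$. Put $a=1$, $\epsilon=\Delta^3/k=e^{-o(1/\Delta)}$ and $F'=(1-\epsilon)F+\epsilon\,\mathrm{Beta}(1,1)$.
- **Case II:** $\Delta\log k\ge c$. Take $a$ from (C3), and put $\epsilon=0$ and $F'=F$.

For fixed $y\in\mathbb R$, obtain $F_y$ from $F'$ by rescaling its restrictions to $[0,\alpha]$ and $(\alpha,1]$ so that $F_y(\alpha)=\beta+y/\sqrt N$. Then $F_y\ge(1-o(1))F'$, and $F_0$ is within $2\epsilon$ of $F$ in total variation.

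We now hide an atom at $\alpha$. Replacing a measure by a quadrature rule goes back to the Chebyshev–Markov–Stieltjes inequalities [10], and moment matching underlies the lower bounds in [12, 16, 19, 20]. Here it is essential that only mass $O(\Delta)$ is moved.

**Lemma A.2.** *There is a signed measure $\rho$, not depending on $y$, with the following properties.*

1. *It integrates every polynomial of degree at most $d$ to zero, and $\|\rho\|\le C\Delta$.*
2. *Its variation outside any fixed neighborhood of $\alpha$ is at most $e^{-c/\Delta}$.*
3. *For each fixed $y$, $G_y=F_y+\rho$ is a probability measure with $G_y(\{\alpha\})\ge(1+\eta/8)r\Delta$.*

*Proof.* Let $m=\lfloor\eta D/32\rfloor$, $n_*=d+2m+2a$ and $g_0=(1-\eta/16)\sigma f(\alpha)$. On the circle define

$$
q(\theta)=\Big(\frac{\sin\theta}{\sin\theta_0}\Big)^{2a}\,\frac{K_{m-1}(\theta-\theta_0)}{m}\,\cos^{2m}\Big(\frac{\theta-\theta_0}{2}\Big).
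$$

This is a nonnegative trigonometric polynomial of degree at most $2a+2m-1$. It has $q(\theta_0)=1$ and $\int q\le C/m$. Outside any fixed neighborhood of $\theta_0$,

$$
q(\theta)\le Ce^{-cm}\sin^{2a}\theta. \tag{A.2}
$$

Put $\theta_i=\theta_0+2\pi i/n_*$ for $0\le i<n_*$. Let $\rho^+$ be the image, under $\theta\mapsto\sin^2(\theta/2)$, of the measure with mass $2\pi g_0q(\theta_i)/n_*$ at each $\theta_i$. Let $\rho^-$ be the image of $g_0q(\theta)\,\mathrm d\theta$ on the circle, and put $\rho=\rho^+-\rho^-$.

The equally spaced rule with $n_*$ nodes is exact for trigonometric polynomials of degree less than $n_*$. It is therefore exact for $q(\theta)\cos j\theta$ with $j\le d$. In particular, $\rho^+$ and $\rho^-$ have the same mass, which is at most $C/m$. This proves the first property, and (A.2) gives the second.

On a sufficiently small fixed neighborhood of $\theta_0$, the function $g_0q$ is at most $1-\eta/32$ times the density of $\theta$ under $F$. Under $\mathrm{Beta}(a,a)$, the density of $\theta$ is proportional to $\sin^{2a-1}\theta$. Using (A.2) on the rest of the circle, we obtain in both cases

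$$
\rho^-\le(1-\eta/32)F+Ce^{-cm}\,\mathrm{Beta}(a,a)\le F_y .
$$

So $G_y$ is a probability measure. Its atom at $\alpha$ has mass at least

$$
\frac{2\pi g_0}{n_*}=(1+o(1))\frac{1-\eta/16}{1-3\eta/16}\,r\Delta\ge(1+\eta/8)r\Delta.\qquad\square
$$

Abort a procedure when it is about to exceed time $t$ or effort $B$. Call the record of this truncated run, including its randomization, the *transcript*. It involves at most $N_2=\min(N,\lfloor B\rfloor)\le k/\Delta^2$ streams. By relabeling, we may assume that these are the first $N_2$.

**Lemma A.3.** *For each fixed $y$, the total variation distance between the laws of the transcript under $F_y$ and $G_y$ tends to zero.*

*Proof.* Let $\pi_n(s)=\mathrm P_{F_y}(S_n=s)$. The likelihood ratio of the first $n$ draws of a stream is $\Lambda_n(S_n)$, where $\Lambda_n=1+\delta_n/\pi_n$. Lemmas A.1 and A.2 give

$$
\sum_s\delta_n(s)^2/u_n(s)\le C\Delta\,e^{-n\,h(d/n)},\qquad n\le\Delta^{-2}. \tag{A.3}
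$$

Write $\chi^2=\sum_s\delta_t(s)^2/\pi_t(s)$. The Kullback–Leibler divergence between the transcripts is at most $N_2\chi^2$. By Pinsker's inequality, it suffices to show that this divergence tends to zero.

In Case II, the Beta minorant gives $\pi_t(s)\ge ct^{-2a}$. By (A.1) and (A.3),

$$
N_2\chi^2\le C\Delta^{-4a-2}k^{-\eta/2}\to0 .
$$

Now consider Case I. Fix $\kappa>0$ such that $[\alpha-2\kappa,\alpha+2\kappa]\subset(0,1)$ and $F$ has density at least $f(\alpha)/2$ there. Let $c/\Delta\le n\le\Delta^{-2}$, and call $s$ *central* if $|s/n-\alpha|\le\kappa$.

For central $s$, Stirling's formula gives $u_n(s)\le C/n$. Also $\pi_n(s)\ge c/n$, because $x\mapsto(n+1)\mathrm P_x(S_n=s)$ is a Beta density concentrated near $s/n$. For other $s$, Hoeffding's inequality and the second property in Lemma A.2 give $|\delta_n(s)|\le e^{-c/\Delta}$, while $\pi_n(s)\ge\epsilon/(2n+2)=e^{-o(1/\Delta)}$. Therefore

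$$
\sum_{s\text{ central}}(\Lambda_n(s)-1)^2\le Cn\Delta\,e^{-n\,h(d/n)},\qquad
\max_{s\text{ not central}}|\Lambda_n(s)-1|\le e^{-c/\Delta}. \tag{A.4}
$$

The same estimates give $\chi^2\le C\Delta k^{-1-\eta/2}+e^{-c/\Delta}$. Hence $N_2\chi^2\to0$ if $k=N\Delta$, and also if $\log k\ge\ell^2$.

It remains to treat $k=B\Delta^2$ with $\log k<\ell^2$. Here we use the fact that the budget allows only few long streams. By (2.2), $\Delta\sqrt t\ge c/\ell$. Put $t_1=\lfloor t/\ell^3\rfloor\ge1/\Delta$. Since $t_1h(d/t_1)\ge d^2/t_1\ge c\ell^3$, (A.4) gives

$$
\max_s|\Lambda_{t_1}(s)-1|\le e^{-c\ell^3}.
$$

Reveal the first $t_1$ draws of all $N_2$ streams in advance. This contributes at most $N_2e^{-c\ell^3}=o(1)$ to the divergence. Whenever the procedure requests draw $t_1+1$ of a stream, reveal that stream up to draw $t$. This happens at most $B/t_1$ times.

Given everything revealed before, the law of a new block depends only on $S_{t_1}$ for its own stream. Its likelihood ratio is $\Lambda_t(S_t)/\Lambda_{t_1}(S_{t_1})$. Its conditional divergence is therefore at most

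$$
\frac{\operatorname{Var}_{F_y}(\Lambda_t(S_t)\mid S_{t_1})}{\Lambda_{t_1}(S_{t_1})^2}\le2\,\mathrm E_{F_y}\big[(\Lambda_t(S_t)-1)^2\mid S_{t_1}\big].
$$

For central $s$, the ratio $(s-S_{t_1})/(t-t_1)$ stays in a compact subset of $(0,1)$. Thus $\mathrm P_x(S_t=s\mid S_{t_1})\le C/\sqrt t$ uniformly in $x$, and the same bound holds under $F_y$. By (A.1) and (A.4), the conditional divergence is at most $C\sqrt t\,\Delta k^{-1-\eta/2}+2e^{-c/\Delta}$. The chain rule bounds the total divergence by

$$
\frac{B}{t_1}\,C\sqrt t\,\Delta k^{-1-\eta/2}+o(1)\le\frac{C\ell^3k^{-\eta/2}}{\Delta\sqrt t}+o(1)\le C\ell^4k^{-\eta/2}+o(1).
$$

This tends to zero by (C1). $\square$

*Proof of Theorem 2.1.* Let $\mathcal S=\{T\le t,\ e\le B\}$. Since $N_2\epsilon\le\Delta$, we have $\mathrm P_F(\mathcal S)-\mathrm P_{F_0}(\mathcal S)\to0$. Choose $r'\in(r,(1+\eta/8)r]$, with $r'<1$ if $r<1$. Put

$$
m_y=G_y(\alpha)-r'\Delta/2=m_0+y/\sqrt N .
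$$

Validity at $G_y$ gives $\mathrm P_{G_y}(\mathcal S,\ m_y+r'\Delta/2\notin I)\le\gamma$.

Now move mass $r'\Delta$ of the atom of $G_y$ slightly to the right of $\alpha$. The value of the CDF at $\alpha$ becomes $m_y-r'\Delta/2$. For fixed $\Delta$, the transcript depends on finitely many draws, so its law converges to that under $G_y$ as the displacement tends to zero. Hence the same bound holds for $m_y-r'\Delta/2$. Both distributions are weak limits of distributions with smooth densities and the same CDF value at $\alpha$, so validity for smooth densities would suffice. By Lemma A.3, for each sign,

$$
\mathrm P_{F_y}(\mathcal S,\ m_y\pm r'\Delta/2\notin I)\le\gamma+o(1). \tag{A.5}
$$

So far $r$ could have been any positive constant. If $r=1$, then $r'>1$ and $I$ cannot contain both points. Thus $\mathrm P_{F_0}(\mathcal S)\le2\gamma+o(1)$. This proves the second assertion, and the first when $\nu=\infty$.

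Let $\nu<\infty$, and suppose that $\mathrm P_F(\mathcal S)\to1$ along a subsequence. The indicators $\mathbb I[p_i\le\alpha]$, $i\le N$, are sufficient for $y$ in the family $(F_y)$, and they are Bernoulli$(\beta+y/\sqrt N)$. By contiguity, $\mathrm P_{F_y}(\mathcal S)\to1$ for every $y$.

Let $\hat m$ be the midpoint of $I$ on $\mathcal S$, and zero otherwise. On $\mathcal S$, the interval misses at least one of the points in (A.5) if $|\hat m-m_y|>(1-r')\Delta/2$. It misses both if $|\hat m-m_y|>(1+r')\Delta/2$. Fix $a_\pm>(1\pm r')\sqrt\nu/2$, and let $\Psi(w)=\mathbb I[|w|>a_-]+\mathbb I[|w|>a_+]$. Then

$$
\limsup\mathrm E_{F_y}\Psi\big(\sqrt N(\hat m-m_0)-y\big)\le2\gamma\qquad\text{for every }y.
$$

We apply the local asymptotic minimax theorem [18, Theorem 8.11] to the Bernoulli model. For any possibly randomized estimators $\hat y$ and any symmetric bowl-shaped loss $\Psi$, it gives

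$$
\sup_{\mathcal Y\text{ finite}}\ \liminf\ \max_{y\in\mathcal Y}\mathrm E_{F_y}\Psi(\hat y-y)\ge\mathrm E\,\Psi\big(\sqrt{\beta(1-\beta)}\,Z\big),
$$

where $Z$ is standard normal. Letting $a_\pm$ decrease to $(1\pm r')\sqrt\nu/2$, we obtain $2\gamma\ge2\Gamma(r'/2,s_0)$. But $\Gamma(r'/2,s_0)>\Gamma(r/2,s_0)=\gamma$, a contradiction. $\square$

## Appendix B: The upper bound

*Proof of Lemma 3.1.* Write $(1+iw)^{t+j}(1-iw)^{t-j}=\sum_nc_nw^n$. The coefficient $c_n$ is real for even $n$ and imaginary for odd $n$. At $w=\tan(\theta/2)$ the product equals $e^{ij\theta}/\cos^{2t}(\theta/2)$. Taking real parts gives

$$
\cos j\theta=\sum_{s=0}^tc_{2s}x^s(1-x)^{t-s}.
$$

So $g_{j,t}(s)=c_{2s}/\binom ts$ is unbiased. Its modulus is $1$ for $s\in\{0,t\}$.

For other $s$, put $x_0=s/t$, $b=2\sqrt{x_0(1-x_0)}$ and $y_0=j/t$. On the circle $w=\sqrt{x_0/(1-x_0)}\,e^{i\varphi}$ we have $|1\pm iw|^2=(1\pm y)/(1-x_0)$, where $y=-b\sin\varphi$. Cauchy's formula gives

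$$
|g_{j,t}(s)|\,\mathrm P_{x_0}(S_t=s)\le\frac1{2\pi}\int_0^{2\pi}(1+y)^{(t+j)/2}(1-y)^{(t-j)/2}\,\mathrm d\varphi .
$$

The logarithm of the integrand equals $t\,h(y_0)/2$ minus $t$ times the Kullback–Leibler divergence of Bernoulli$((1+y_0)/2)$ from Bernoulli$((1+y)/2)$. By Pinsker's inequality it is at most $t\,h(y_0)/2-t(y-y_0)^2/2$. Stirling's formula gives $\mathrm P_{x_0}(S_t=s)\ge c/(b\sqrt t)$. Hence

$$
|g_{j,t}(s)|\le Ce^{t\,h(y_0)/2}\;b\sqrt t\int_0^{2\pi}e^{-t(y-y_0)^2/2}\,\mathrm d\varphi .
$$

If $b\le4y_0$, bound the integral by $2\pi$ and use $b\sqrt t\le4j/\sqrt t$. Suppose that $b>4y_0$. The range $|\sin\varphi|\le1/2$ contributes at most $C/(b\sqrt t)$, by a change of variable to $y$. On the remaining range $|y-y_0|\ge b/4$, so the integrand is at most $e^{-tb^2/32}\le C/(b\sqrt t)$. $\square$

**Lemma B.1.** *Suppose that (C1) holds. For small $\Delta$, every $F$ and every $t\le\Delta^{-2}$,*

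$$
|\mathrm E_FY_t-\beta|\le\mathrm E_FQ_t+2\Delta^2,\qquad 0\le\mathrm E_FQ_t\le\int W_{d(t)}\,\mathrm dF .
$$

*Moreover, $|v_t|,|w_t|\le M_0:=\sqrt k\,L^{-8}$ and $|Y_t|,|Q_t|\le M:=N_1\Delta/\sqrt k$.*

*Proof.* By Hoeffding's inequality, a stream is resolved with the wrong outcome with probability at most $\sum_n(\Delta/n)^2\le2\Delta^2$. The weights $H_n$ have mean one and are independent of the draws. Given $p$, the sum $S'$ is independent of the first $n_0$ draws. Therefore

$$
\begin{aligned}
\mathrm E_xY_t&=\mathrm E_x(A_{n_0}\mathbb I[\tau\le n_0])+\mathrm P_x(\tau>n_0)V_{d(t)}(x),\\
\mathrm E_xQ_t&=\mathrm P_x(\tau>n_0)W_{d(t)}(x).
\end{aligned}
$$

The first two claims now follow from (3.1).

The absolute values of the cosine coefficients of $V_{d(t)}$ and $W_{d(t)}$ sum to at most $C\ell$. By (3.2), $d(t)^2/t\le L$. Lemma 3.1 bounds $|v_t|$ and $|w_t|$ by $C\ell\sqrt L\,\sqrt k\,L^{-10}\le M_0$.

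Finally, $J\le C\ell\le M_0$ and $N_1\Delta\ge k$. Every weight in (3.3) is at most

$$
1+\frac{\sqrt t}R\le N_1\Delta\Big(\frac1{N_1\Delta}+\frac{\ell^3}{B\Delta^2}\Big)\le\frac{2N_1\Delta\ell^3}{k}.
$$

So $|Y_t|$ and $|Q_t|$ are at most $CM_0N_1\Delta\ell^3/k\le M$. $\square$

Let $b_t=\mathrm E_FQ_t/\Delta$. Let $s_t$ and $s'_t$ be the standard deviations of $Y_t$ and $Q_t$, divided by $\Delta\sqrt{n_M}$.

**Lemma B.2.** *Suppose that (C1) and (C2) hold. Then*

$$
\mathrm P_F(\tau>n)\le C\sqrt{\log(n/\Delta)/n},\qquad n\ge1. \tag{B.1}
$$

*For $\eta\in(0,1)$ and $t=\lceil(1+\eta)T^*\rceil$, we have $t\le\Delta^{-2}$ and*

$$
\limsup b_t\le\frac{r}{2(1+\eta/4)},\qquad \limsup s_t\le s_0,\qquad s'_t\le CL^{-6}.
$$

*Proof.* If $|x-\alpha|\ge2\sqrt{\log(n/\Delta)/n}$, Hoeffding's inequality gives $\mathrm P_x(\tau>n)\le(\Delta/n)^2$. By (C2), $F([\alpha-u,\alpha+u])\le Cu$ for all $u>0$. This proves (B.1). By (2.2), $t\le\Delta^{-2}$ and $\Delta\sqrt t\ge c/\sqrt L$.

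Let $d_1=\lceil(1+\eta/4)D\rceil$. Then $d_1/t\le D/T^*\le1$. Since $h(x)/x^2$ increases,

$$
t\,h(d_1/t)\le\Big(\frac{d_1}D\Big)^2\frac{T^*}{t}\log k=\Big(\frac{(1+\eta/4)^2}{1+\eta}+o(1)\Big)\log k .
$$

The constant is less than one, so $d(t)\ge d_1$. The kernel $K_d/(2\pi)$ is an approximate identity, and it tends to zero uniformly away from the origin. Hence $(d+1)\int W_d\,\mathrm dF\to\pi\sigma f(\alpha)$ as $d\to\infty$. With Lemma B.1, this gives the bound on $b_t$.

By (B.1), $\mathrm P_F(\tau>n_0)\le C\ell/\sqrt t$. The second moments of $Q_t$ and of the last term of $Y_t$ are therefore at most $C\ell M_0^2(t^{-1/2}+R^{-1})$. Dividing by $n_M\Delta^2$ gives at most

$$
C\ell kL^{-16}\Big(\frac{1}{N_1\Delta\cdot\Delta\sqrt t}+\frac{\ell^3}{B\Delta^2}\Big)\le CL^{-12}.
$$

This bounds $s'_t$, and shows that the last term of $Y_t$ contributes $o(1)$ to $s_t$.

The other terms of $Y_t$ sum to

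$$
A_{n_0}+\sum_{j=1}^J(H_{2^j}-1)(A_{2^j}-A_{2^{j-1}}).
$$

The $j$th summand has second moment at most $(2^{j/2}/R)\,\mathrm P_F(\tau>2^{j-1})\le C\ell^{-6}$. So the sum over $j$ has $L^2$ norm $O(\ell^{-2})$. The variable $A_{n_0}$ is Bernoulli with mean tending to $\beta$. Since $n_M\Delta^2\to\nu$, we get $\limsup s_t\le s_0$. $\square$

*Proof of Theorem 2.2.* In the first two steps, no constant or threshold depends on $F$.

**Step 1: the pilot.** We use [13, Theorem 10]. For $n\ge2$ i.i.d. variables in $[0,1]$, it shows that the sample and population standard deviations differ by more than $\sqrt{2u/(n-1)}$ with probability at most $2e^{-u}$.

Apply this result and Bernstein's inequality with $u=\ell^2$ and the bound $M$ of Lemma B.1. Recall that $k$ exceeds every power of $\ell$. We obtain an event $\mathcal G$, determined by the pilot, with $\mathrm P_F(\mathcal G^c)\le6\Delta^{-2}e^{-\ell^2}$. On $\mathcal G$, for all $t\le\Delta^{-2}$,

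$$
\begin{aligned}
|\hat s_t-s_t|,\ |\hat s'_t-s'_t|&\le C\ell^{3/2}/\sqrt k\le\ell^{-3}/2,\\
|\hat b_t-b_t|&\le C\big(\ell^{3/2}s'_t+\ell^3/\sqrt k\big).
\end{aligned}\tag{B.2}
$$

**Step 2: validity.** Condition on a pilot in $\mathcal G$. The main streams are independent of it.

Suppose first that (3.4) selects $t$. Put $b^*=\hat b_t+1/\ell$ and $s^*=\hat s_t+1/\ell$. By (3.4) and (B.2), $s'_t\le2\ell^{-3}$. It follows from (B.2) and Lemma B.1 that

$$
|\mathrm E_FY_t-\beta|/\Delta\le b_t+2\Delta\le b^*,\qquad s_t\le s^*.
$$

Since $\Gamma(b^*,s^*)\le\gamma<1/2$, we also have $1/2-b^*\ge\Phi^{-1}(1-\gamma)s^*\ge c/\ell$.

If $s_t<k^{-1/4}$, Chebyshev's inequality bounds the probability of missing $\beta$ by $C\ell^2/\sqrt k$. Otherwise the Berry–Esseen theorem and the monotonicity of $\Gamma$ bound it by

$$
\Gamma(b^*,s^*)+\frac{CM}{s_t\Delta n_M}\le\gamma-1/\ell+Ck^{-1/4}.
$$

Both bounds are at most $\gamma-1/(2\ell)$.

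Suppose instead that step 3 of the algorithm is reached. By Markov's inequality, more than $n_M\Delta/\ell$ main streams are ever resolved wrongly with probability at most $2\Delta\ell$. Outside this event, the reported center is within $2\Delta/\ell$ of the proportion of main streams with $p_i\le\alpha$.

This binomial proportion differs from $\beta$ by more than $(1/2-2/\ell)\Delta$ with probability at most $2\Phi(-\sqrt\nu)+o(1)$. The bound is uniform in $\beta$: use Berry–Esseen when $\beta(1-\beta)\ge1/\ell$, and Chebyshev otherwise. Since $2\Phi(-\sqrt\nu)<\gamma$, the conditional error probability is again at most $\gamma-1/(2\ell)$.

Adding $\mathrm P_F(\mathcal G^c)$ proves validity. If $F$ has no atom at $\alpha$, every $\tau$ is finite almost surely, so the algorithm stops.

**Step 3: time.** Assume (C2). It suffices to consider $\eta\in(0,1)$. Take $t=\lceil(1+\eta)T^*\rceil$. By Lemma B.2 and (B.2), on $\mathcal G$ we have

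$$
\hat s'_t\le\ell^{-3},\qquad \hat b_t\le\frac r{2(1+\eta/4)}+o(1),\qquad \hat s_t\le s_0+o(1).
$$

By the definition of $r$, the value of $\Gamma$ in (3.4) is then at most a constant less than $\gamma$. When $\nu=\infty$, it tends to zero. Thus on $\mathcal G$ the algorithm stops by round $n_0+t=(1+\eta+o(1))T^*$. Since $\eta$ is arbitrary, $\mathrm P_F(T\le(1+\eta)T^*)\to1$ for every $\eta>0$.

On $\mathcal G^c$, step 2 of the algorithm takes at most $2\Delta^{-2}$ rounds. Let $T_1$ be the value of $n$ in step 3. It is a function of the main streams, so it is independent of $\mathcal G$. Markov's inequality, applied to the number of triples of unresolved streams, gives

$$
\mathrm P_F(T_1>n)\le C(\ell/\Delta)^3\,\mathrm P_F(\tau>n)^3 .
$$

Summing over $n$ and using (B.1), we get $\mathrm E_FT_1\le\Delta^{-4}$. Hence

$$
\mathrm E_F(T\,\mathbb I[\mathcal G^c])\le\mathrm P_F(\mathcal G^c)(2\Delta^{-2}+\Delta^{-4})=o(1), \tag{B.3}
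$$

and $\mathrm E_FT\le(1+o(1))T^*$.

**Step 4: effort.** The variables $\tau$ and $\zeta$ are independent. By (B.1),

$$
\mathrm E_F\min(\tau,\zeta,\Delta^{-2})\le1+\sum_{n\le\Delta^{-2}}\mathrm P_F(\tau>n)\,\omega_n\le CR\ell^{3/2}.
$$

The expected effort in steps 1 and 2 of the algorithm is therefore at most $CN_1R\ell^{5/2}=CB/\sqrt\ell$. By (B.3), step 3 adds $o(N_1)$. So $\mathrm E_Fe=o(B)$, and Markov's inequality gives $\mathrm P_F(e\le B)\to1$. $\square$

## Appendix C: Resolving individual streams

*Proof of Proposition 2.3.* Here $\tau$ and $\varepsilon$ denote the hitting time and error bound of [7]. Set $\eta_0=1$ if the joint test is not used.

With $u$ streams counted as unresolved, the interval defined in [7, Section 2.1] has length at least $u/N+\varepsilon$. We may therefore assume $\varepsilon\le\Delta$, since otherwise the algorithm never stops.

Suppose that the joint test is applied to $u$ unresolved streams and claims $j\ge1$ outcomes of each kind, where $2j\le u$. Its statistics are $(u_--j+1)_+$ and $(u_+-j+1)_+$, where $u_\pm$ count the streams in two disjoint tails. For rejection, each statistic must be significantly large for a Binomial$(u-j+1,\eta_0)$ variable at a level below $1/2$. Every median of a binomial variable is at least the integer part of its mean, so each statistic must exceed $\eta_0(u-j+1)$. Adding the two inequalities gives $u-2j+2>\eta_0u$. Thus, with or without the test, stopping requires

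$$
u\le(N\Delta+2)/\eta_0. \tag{C.1}
$$

Let $t=\lfloor\eta_0^2f(\alpha)^2\sigma^2\ell/(2\Delta^2)\rfloor$, and suppose that $|x-\alpha|\le\Delta/(\eta_0f(\alpha))$. The likelihood ratio of $t$ draws under $\mathrm P_x$ against $\mathrm P_\alpha$ has second moment

$$
\{1+(x-\alpha)^2/\sigma^2\}^t\le\Delta^{-1/2}.
$$

By the construction of the boundaries, $\mathrm P_\alpha(\tau\le t)\le2\varepsilon\le2\Delta$. The Cauchy–Schwarz inequality gives $\mathrm P_x(\tau\le t)\le\sqrt2\,\Delta^{1/4}$. By (C2),

$$
\mathrm P_F(\tau>t)\ge(2-o(1))\Delta/\eta_0 .
$$

Since $N\Delta\to\infty$, with probability tending to one at least $3N\Delta/(2\eta_0)$ streams are unresolved at time $t$. On this event (C.1) fails at all times up to $t$. Hence $T>t$ and $e\ge3N\Delta t/(2\eta_0)$. $\square$
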